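# On the Number of Moments Needed to Expose Spurious Maxima of the Mixture Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of an equally weighted Gaussian mixture can have spurious local maxima. Barazandeh and Razaviyayn proposed escaping them by penalizing the error in the first moment, with a weight that is redrawn at every EM step. Such a penalty cannot detect a spurious maximum whose moments are correct. We ask how many moments must be checked before no such point remains. For $K$ well-separated components on the line, the answer is exactly $\lfloor (K-1)/2\rfloor$, whereas moments alone need $K$. We first prove that, under separation of order $\sqrt{\log K}$, every spurious maximum gets one of the first $\lfloor (K-1)/2\rfloor$ moments wrong. Then, for every $K\ge 2m+3$, every separation and every dimension, we construct a strict spurious maximum whose first $m$ moments are exactly right. On an open set of univariate mixtures, every penalty on $m$ moments leaves at least $2^{\lfloor K/(2m+3)\rfloor}-1$ spurious maxima.

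## 1. Introduction

Gaussian mixtures have been fitted by matching moments since Pearson [1]. Today they are usually fitted by maximizing the likelihood with the Expectation-Maximization (EM) algorithm, although this problem is non-convex. For two equally weighted components, [2] and [3] prove that EM converges globally. For three or more, [5] answers a question of [4] by constructing spurious local maxima of the population likelihood. Under separation, [6] shows that local maxima are built from two patterns: one estimate fits several true means, or several estimates fit one. Some recent remedies change the problem. For example, [7] proves that spurious maxima disappear on the line when the weights are freed, and [8] replaces the likelihood with an entropic transport loss.

Barazandeh and Razaviyayn [9] keep the weights fixed and bring moments back. They observed that many spurious maxima have the wrong mean, and that a fixed penalty on this error creates new spurious maxima. Their stochastic multi-objective EM therefore redraws the penalty weight at every step, since the true parameter is optimal for every weight. This raises a question: can a spurious maximum also be a local maximum for every weight, and how many moments must be penalized to prevent it?

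Moment tests for global optimality are studied in [10], and [11] relates likelihood maximization to moment matching at low signal-to-noise ratio. To our knowledge, the only earlier bound on the number of moments that a spurious maximum can match is $K-1$, which follows from Newton's identities. The construction in [5] imposes no moment condition.

We determine this number for separated mixtures on the line: **a spurious maximum can match the first $m$ moments if and only if $K\ge 2m+3$.** In particular, the first moment used in [9] exposes every spurious maximum of such mixtures for $K\le4$, and fails to do so from $K=5$ on. Section 3 proves that $K\ge2m+3$ is necessary. Section 4 gives the matching construction, which works in every dimension.

## 2. Problem Formulation

Let $\phi$ be the standard normal density and let $K\ge2$. For true means $a\in\mathbb R^K$ and estimates $b\in\mathbb R^K$, put
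$$P^*(x)=\sum_j\phi(x-a_j),\qquad P(x)=\sum_k\phi(x-b_k),\qquad w_k(x)=\frac{\phi(x-b_k)}{P(x)}.$$
Up to a factor $K$ and an additive constant, the population log-likelihood is
$$L(b)=\int P^*\log P\,dx .$$
Its global maxima are the permutations of $a$. Any other local maximum is *spurious*. We call $a$ *$\Delta$-separated* if $|a_i-a_j|\ge\Delta$ for $i\ne j$.

The two mixtures have the same first $m$ moments exactly when
$$\sum_k b_k^j=\sum_k a_k^j,\qquad j=1,\dots,m. \tag{1}$$
The right side is observable: it is $K$ times the expectation of the Hermite polynomial $\mathrm{He}_j$ under the data distribution. The objective of [9] is the case $m=1$ of
$$L(b)-\sum_{j=1}^m\frac{\lambda_j}{2}\Big(\sum_k b_k^j-\sum_k a_k^j\Big)^2,\qquad \lambda_j\ge0. \tag{2}$$

Let $D(\theta)=\int\phi(x-\theta)P^*(x)/P(x)\,dx$, which is Lindsay's gradient function [12] up to a constant. Differentiation gives
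$$\partial_kL=D'(b_k)=\int P^*w_k\,(x-b_k)\,dx,\qquad D''(b_k)=\int P^*w_k\,\big((x-b_k)^2-1\big)dx,$$
$$\xi^\top\nabla^2L\,\xi=\sum_kD''(b_k)\xi_k^2-\int P^*\Big(\sum_k\xi_kw_k\,(x-b_k)\Big)^2dx. \tag{3}$$

We call $b$ an *$m$-persistent maximum* if it is a local maximum of $L$ and satisfies (1). These are exactly the points that are local maxima of (2) for all weights. One direction is immediate. For the other, take $\lambda=0$ and then switch on one weight at a time. The gradient of $\sum_k b_k^j$ can vanish only at $b=0$, and by (3) this point is not a local maximum of $L$ unless $a=0$.

Each step of the algorithm in [9] moves $b_k$ by a positive multiple of the $k$-th partial derivative of (2). A $1$-persistent maximum is therefore a fixed point of that algorithm, whichever weights are drawn.

## 3. Persistent Maxima for the case of $K\le 2m+2$

In this section $a_1<\dots<a_K$ is $\Delta$-separated with $\Delta^2\ge C_0\log K$, where $C_0$ is a large absolute constant, and $b_1\le\dots\le b_K$ is a local maximum of $L$. Set $r=\Delta/10^4$.

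The letters $c,C$ denote positive absolute constants that may change from line to line. The symbol $o(1)$ tends to zero as $C_0\to\infty$, uniformly in $K,a,b$. A factor $K^C\Delta^C$ in front of $e^{-c\Delta^2}$ can thus be absorbed by decreasing $c$.

Let $g_k=\min_{l\ne k}|b_l-b_k|$ and $\omega_k=\int P^*w_k$. Let $Y_k=X-b_k$, where $X$ has density $P^*w_k/\omega_k$. Put $T=\sum_lw_lb_l$, and define $T^*$ in the same way from $a$. Then
$$(\log P^*w_k)'=T^*-T-(x-b_k). \tag{4}$$
The entropy of $(w_l)$ is at most $\log K$, so $\sum_lw_l(x-b_l)^2\le\min_l(x-b_l)^2+2\log K$. Hence
$$|T(x)-x|\le\min_l|x-b_l|+\sqrt{2\log K}, \tag{5}$$
and likewise for $T^*$.

The first three lemmas split $b$ into the two patterns of [6]. That work, which is also the source of the idea of deriving the patterns from second-order conditions, allows estimates attached to no true mean. We need a version without them, so we prove one directly.

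**Lemma 1.** For every $k$:

1. $\mathbb EY_k=0$, $\ \int P^*w_k(1-w_k)(x-b_k)^2\le\omega_k$, and $\mathbb E|Y_k|\le g_k+3$.
2. Some true mean lies within $11\max(g_k,r)$ of $b_k$.
3. If $k<K$, $s=b_{k+1}-b_k$ and $t>0$, then $\mathbb E[Y_k;Y_k>t]\le t^{-1}e^{s^2-st/2}$.

**Proof.** (1) The first two claims are $\partial_kL=0$ and $\partial_k^2L\le0$. By symmetry, assume that another estimate lies at $b_k+g_k$. Then $w_k\le1/2$ for $x\ge b_k+g_k/2$, so $\mathbb E[Y_k^2;Y_k\ge g_k/2]\le2$. Thus $\mathbb E|Y_k|=2\mathbb E(Y_k)_+\le g_k+2\sqrt2$.

(2) Let $t=2\max(g_k,r)+6$, so that $\mathbb P(|Y_k|\le t)\ge1/2$. Let $\ell=\min_j|a_j-b_k|$. For $|x-b_k|\le t$,
$$P^*(x+2t)+P^*(x-2t)\ge P^*(x)e^{2t(\ell-t)-2t^2},\qquad w_k(x\pm2t)\ge e^{-9t^2/2}/K .$$
Integrating over these $x$ gives $1\ge e^{2t\ell-8.5t^2}/(2K)$. Hence $\ell\le5t\le11\max(g_k,r)$.

(3) If $s=0$, apply (3) to the direction that moves $b_k$ and $b_{k+1}$ oppositely. This gives $\mathbb EY_k^2\le1$, which suffices.

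If $s>0$, the equation $\partial_{k+1}L=0$ reads $\mathbb E[(Y_k-s)e^{sY_k}]=0$. So the convex function $\Lambda(u)=\log\mathbb Ee^{uY_k}$ has $\Lambda(0)=0$ and $\Lambda'(s)=s$, whence $\Lambda(s)\le s^2$. Using $\mathbb EY_k=0$,
$$\mathbb E\big[Y_k(e^{sY_k}-1)/s\big]=\mathbb Ee^{sY_k}\le e^{s^2}.$$
The integrand on the left is nonnegative, and is at least $Y_k\,te^{st/2}$ when $Y_k>t$. ∎

**Lemma 2.** Suppose $g_k>r$. Then $I_k=\{w_k\ge1/2\}$ is an interval with no true mean at an endpoint. The set $A_k$ of true means in $I_k$ is nonempty, and $b_k$ is within $C$ of its average. For $a_j\notin I_k$ we have $\int\phi(x-a_j)w_k\,dx=o(1)$.

**Proof.** The function $1/w_k$ is convex, so $I_k$ is an interval. Also
$$1-w_k(x)\le Ke^{-r^2/4}\quad\text{for }|x-b_k|\le r/4. \tag{6}$$
Let $\beta$ be a finite endpoint of $I_k$, and let $\ell=|\beta-b_k|\ge r/4$. Some $l\neq k$ has $\phi(\beta-b_l)\ge\phi(\ell)/K$, so $g_k\le3\ell$. By Lemma 1(2), a true mean lies within $33\ell$ of $b_k$.

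Consider the interval of length $1/\ell$ just outside $I_k$ at $\beta$. There $1-w_k\ge1/2$, and (4) and (5) give $|(\log P^*w_k)'|\le C\ell$. Restricting the integral in Lemma 1(1) to this interval yields
$$P^*(\beta)\le C\omega_k/\ell. \tag{7}$$

Let $f=\sum_{a_j\in A_k}\phi(x-a_j)$ and $n=|A_k|$. We have
$$|w_k-\mathbf 1_{I_k}|\le2w_k(1-w_k),\qquad |P^*\mathbf 1_{I_k}-f|\le\sum_\beta P^*(\beta)e^{-(x-\beta)^2/2}.$$
The second bound holds because each term $\phi(x-a_j)$ in the difference has an endpoint between $x$ and $a_j$. Combining these bounds with Lemma 1(1), (6) and (7) gives
$$\int|P^*w_k-f|\le C\omega_k/r,\qquad\int|x-b_k|\,|P^*w_k-f|\le C\omega_k .$$
The first inequality shows that $n\ge1$ and $\omega_k\le2n$. The second, with $\mathbb EY_k=0$, gives $|\sum_{a_j\in A_k}(a_j-b_k)|\le Cn$.

The average of $A_k$ is at least $(n-1)\Delta/2$ from both of its extreme points. So each endpoint has $\ell\ge\max(r/4,(n-1)\Delta/2-C)\ge cn\Delta$. By (7), $P^*(\beta)=o(1)$, and $\beta$ is not a true mean. Finally, for $a_j\notin I_k$,
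$$\int\phi(x-a_j)w_k\le\int_{I_k}\phi(x-a_j)+\int_{I_k^c}P^*w_k\le C\sum_\beta P^*(\beta)+\frac{2\omega_k}{(cn\Delta)^2}=o(1).\qquad∎$$

**Lemma 3.** The lists $a$ and $b$ can be cut into the same number of consecutive groups so that the $i$-th groups form a *block* of one of the following kinds:

- a *simple block*: one estimate within $C$ of one true mean;
- a *cell*: one estimate within $C$ of the average of two or more true means;
- a *pile*: two or more estimates within $11r$ of one true mean.

**Proof.** Whenever at least two estimates lie within $11r$ of a true mean, form a pile from all of them. By Lemma 1(2), every $b_k$ with $g_k\le r$ is in a pile. Pair each remaining $b_k$ with $A_k$.

The true mean of a pile is in no such $A_k$, because two estimates are closer to it than $b_k$. The sets $A_k$ are disjoint, because two intervals $I_k$ can share only an endpoint. Each estimate is within $11r$ of the convex hull of its true means. So the blocks are ordered consistently, and estimates in different blocks are at least $\Delta-22r$ apart.

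Suppose some $a_j$ is in no block. It is then at least $\Delta-11r$ from every estimate. The numbers $\pi_k=\int\phi(x-a_j)w_k$ sum to $1$. Estimates beyond the nearest block on either side have $w_k\le e^{-c\Delta^2}$ for $|x-a_j|\le\Delta/2$, so together they contribute $o(1)$. A nearest block that is not a pile contributes $o(1)$ by Lemma 2.

In a pile, $g_k\le22r$, so Lemma 1(1) gives $\mathbb P(|Y_k|>\Delta/4)\le1/100$. Thus $P^*\sum_{k\in\text{pile}}w_k$ has at least $99\%$ of its mass within $\Delta/3$ of the pile's true mean. The mass of $P^*$ there is at most $1+o(1)$, so the pile contributes at most $1/99+o(1)$. Altogether $1\le2/99+o(1)$, a contradiction. ∎

Let $\delta_k=b_k-a_k$, and let $J_k$ be the closed interval between $a_k$ and $b_k$. Let $e_k$ be the block number of $b_k$ minus the block number of $a_k$. We call $k$ *displaced* if $e_k\ne0$. In that case $\delta_k$ has the sign of $e_k$, and $|\delta_k|\ge\Delta-11r$.

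A *run* is a maximal set of consecutive indices on which $\delta_k$ has one nonzero sign. An index is *loose* if it belongs to a run with no displaced index. A polynomial can magnify a small error at a distant point, so we need sharper bounds at loose indices.

**Lemma 4.** Let $k$ be loose with $\delta_k>0$. Then one of the following holds.

(a) The block of $b_k$ is simple, every $J_l$ with $l\neq k$ is at least $\Delta/2$ from $a_k$, and
$$\delta_k\le\sum_{l\ne k}\int_{J_l}e^{-c\Delta|t-a_k|}\,dt .$$

(b) The estimate $b_k$ is the first one in a pile at $a_k$, and with $s=b_{k+1}-b_k$,
$$\delta_k\le(8/\Delta)\,e^{-s\Delta/16}+e^{-c\Delta^2}.$$

The mirror statement holds if $\delta_k<0$.

**Proof.** Since $e_k=0$, the points $a_k$ and $b_k$ share a block. If it were a cell, its largest true mean would exceed $b_k>a_k$, so $e_{k+1}>0$. If it were a pile containing $b_{k-1}$, then $e_{k-1}>0$. Both contradict looseness, and two cases remain.

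*Case 1) The block is simple.* The claim about distances follows from Lemma 3. For a standard normal $Z$, let
$$\psi(t)=\mathbb E[w_k(t+Z)(t+Z-b_k)],\qquad\text{so that}\qquad\psi'(t)=\mathbb E[Z\,w_k(t+Z)(t+Z-b_k)].$$
Stationarity gives $\sum_l\psi(a_l)=0$. Also $\sum_l\psi(b_l)=\int\phi(x-b_k)(x-b_k)\,dx=0$. By (6), $\psi'=1+o(1)$ on $J_k$. Therefore
$$\delta_k/2\le\psi(b_k)-\psi(a_k)=\sum_{l\ne k}\big[\psi(a_l)-\psi(b_l)\big]. \tag{8}$$

Let $g\ge\Delta-22r$ be the distance from $b_k$ to the next estimate on one side. Take $t$ on that side with $u=|t-b_k|\ge g-11r$. For $|Z|\le u/5$, comparison with that estimate gives $w_k(t+Z)\le e^{-gu/4}$. Adding the Gaussian tail, we get
$$|\psi(t)|+|\psi'(t)|\le e^{-c\Delta|t-a_k|}. \tag{9}$$

The next block, if there is one, starts with $a_{k+1}$ and $b_{k+1}$. It is not a cell, since otherwise $\delta_{k+1}>0$ and $e_{k+2}>0$. So $|\delta_{k+1}|\le11r$, and (9) holds on every $J_l$ with $l>k$. This bounds those terms of (8) as required. The same argument handles $l<k$ unless the previous block is a cell.

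If it is a cell, let $h=a_k-a_{k-1}$. Then $J_{k-1}\supset[a_{k-1}-1,a_{k-1}]$. For $l<k$ we have $\psi(a_l)\le\mathbb E(Z-h)_+\le e^{-h^2/2}$, and (9) gives $|\psi(b_l)|\le e^{-c\Delta h}$. These terms of (8) sum to at most $2Ke^{-c\Delta h}$. After decreasing $c$, this is at most $\frac12\int_{J_{k-1}}e^{-c\Delta|t-a_k|}dt$, and (a) follows.

*Case 2) The estimate $b_k$ is the first one in a pile.* Let $t=\Delta/4$, and let $p$ be the density of $Y_k$. For $|x-b_k|\le t$ the other blocks have negligible weight. With $\eta=e^{-c\Delta^2}$, this gives $|T^*-a_k|\le\eta$ and $b_k-\eta\le T\le a_k+11r+\eta$. By (4),
$$-12r\le p'(y)/p(y)+y\le2\eta-\delta_k\qquad(|y|\le t).$$
The left inequality shows that $p\ge e^{c\Delta^2}p(-t)$ on $[-1,0]$, so $p(-t)\le e^{-c\Delta^2}$. Multiply the right inequality by $p$, integrate, and use $\mathbb EY_k=0$:
$$(\delta_k-2\eta)\,\mathbb P(|Y_k|\le t)\le p(-t)+\mathbb E[Y_k;Y_k>t].$$
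The probability is at least $1/2$ by Lemma 1(1). Since $s\le11r\le\Delta/16$, Lemma 1(3) gives (b). ∎

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $a\in\mathbb R^K$ be $\Delta$-separated with $\Delta^2\ge C_0\log K$, and let $b$ be a spurious local maximum. Then some monic polynomial $Q$ of degree $n$, with $1\le n\le(K-1)/2$, satisfies
$$\Big|\sum_kQ(b_k)-\sum_kQ(a_k)\Big|\ge(\Delta/8)^n .$$
In particular, if $K\le2m+2$, every $m$-persistent maximum is global.

Thus local optimality does the work of more than half of the $K$ moment equations. No upper bound on the distances between true means is needed. The proof uses the classical device of a polynomial that follows a sign pattern [13].

**Proof.** Suppose no index is displaced. Then all blocks are simple, and Lemma 4(a) gives $\max|\delta_k|\le Ke^{-c\Delta^2}\max|\delta_k|$. So $b=a$, which is not spurious. Hence some index is displaced.

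*Step 1: counting sign changes.* Let $S$ be the number of sign changes of $(e_k)$, ignoring zeros. We have $e_1=e_K=0$ and $|e_{k+1}-e_k|\le1$. So the sequence has at least $S+1$ nonzero terms and at least $S+2$ zeros. Therefore
$$K\ge2S+3. \tag{10}$$

*Step 2: choosing the polynomial.* Let $k<l$ be successive displaced indices of opposite signs. Let $\nu$ be the last index in the run of $k$, so $k\le\nu<l$. Choose a point $z\in[a_\nu,a_{\nu+1}]$ as follows.

- If $\delta_k<0$, then $b_\nu<a_\nu<a_{\nu+1}\le b_{\nu+1}$. Put $z=(a_\nu+a_{\nu+1})/2$.
- If $\delta_k>0$, then $a_\nu<b_\nu\le b_{\nu+1}\le a_{\nu+1}$. Put $z=(b_\nu+b_{\nu+1})/2$.

In both cases $J_i\subset(-\infty,z]$ for $i\le\nu$, and $J_i\subset[z,\infty)$ for $i>\nu$.

In the second case no true mean lies strictly between $b_\nu$ and $b_{\nu+1}$, so neither is in a cell. Each is then within $11r$ of $a_\nu$ or $a_{\nu+1}$. Consequently, either $z$ is at least $\Delta/3$ from every $J_i$, or $b_\nu$ and $b_{\nu+1}$ share a pile. In the latter event we call $z$ a *pile zero*.

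Let $q(t)=\pm\prod_z(t-z)$, which has degree $S$. Its sign on $J_i$ flips exactly when $i$ passes one of the indices $\nu$. Choose the overall sign so that $\delta_kq\ge0$ on $J_k$ for every displaced $k$. The same then holds for every $k$ that is not loose.

Call $k$ *wrong* if $\int_{a_k}^{b_k}q<0$. A wrong index is loose. If $z$ is a pile zero, then $\nu$ is not loose, while $\delta_{\nu+1}\le0$ and $q\le0$ on $J_{\nu+1}$. So neither $\nu$ nor $\nu+1$ is wrong. It follows that for wrong $k$, every zero is at least $\Delta/3$ from $a_k$.

*Step 3: controlling the growth of $q$.* Put
$$V_k=\int_{J_k}|q|,\qquad U=\sum_kV_k,\qquad\bar q(t)=\prod_z\max(|t-z|,\Delta/8)\ge|q(t)|.$$
Different zeros come from different gaps $[a_\nu,a_{\nu+1}]$. Summing a harmonic series shows that $\log\bar q$ is $\kappa$-Lipschitz with $\kappa=C(\log K)/\Delta$. We may take $\kappa\ge10/\Delta$. Note that $\kappa/\Delta=o(1)$ and $e^{\kappa\Delta}=K^C$.

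On each $J_l$ we have $\bar q=|q|$, except within $\Delta/8$ of a pile zero $z$. For such a zero, one of $J_\nu,J_{\nu+1}$ contains a unit interval at distance $\Delta/2$ from the pile's true mean. There $\bar q=|q|$, so $\bar q\le U$ at some point of that interval. Hence $\bar q\le K^CU$ within $\Delta/8$ of $z$, and
$$\sum_l\int_{J_l}\bar q\le K^C\Delta\,U. \tag{11}$$

*Step 4: bounding the wrong terms.* Let $k$ be wrong, say with $\delta_k>0$. In case (a) of Lemma 4, (11) gives
$$V_k\le K^C\delta_k\,\bar q(a_k)\le K^C\sum_{l\ne k}\int_{J_l}e^{-(c\Delta-\kappa)|t-a_k|}\,\bar q(t)\,dt\le e^{-c\Delta^2}U.$$
In case (b), $J_{k+1}\supset[b_{k+1},b_{k+1}+1/\kappa]$. By Step 2, $|q|=\bar q$ on $[a_k,b_{k+1}+1/\kappa]$. Since $\kappa\delta_k=o(1)$,
$$\frac{V_k}{V_{k+1}}\le e\,\kappa\delta_k\,e^{\kappa(\delta_k+s)}\le C\frac{\kappa}{\Delta}e^{-(\Delta/16-\kappa)s}+C\kappa K^Ce^{-c\Delta^2}=o(1).$$
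For $\delta_k<0$ the same bounds hold with $V_{k-1}$ in place of $V_{k+1}$. Each $V_l$ is used at most twice in case (b), so the wrong terms sum to $o(1)\,U$. Therefore
$$\sum_k\int_{a_k}^{b_k}q\ge U/2 .$$

For a displaced $k$, the interior of $J_k$ contains no zero, so $U\ge(\Delta/2)(\Delta/8)^S$. Take $n=S+1$ and a monic $Q$ with $Q'=\pm nq$. By (10), $n\le(K-1)/2$. ∎

## 4. Persistent Maxima for the case of $K\ge 2m+3$

Equality in (10) requires $(e_k)$ to be $0,1,0,-1,0,1,\dots,0$, up to sign. We realize this pattern by alternating cells and piles at the extreme points of a Chebyshev polynomial. For $m=0$ and $K=3$, this is the configuration of [5].

Fix $m\ge0$, $K\ge2m+3$ and $\Delta\ge4$. In this section constants may depend on these three numbers, and limits are taken as a scale $R$ tends to infinity.

Let $n=m+1$. For $0\le i\le n$, take nodes $v_i=\cos(i\pi/n)$ and weights $\gamma_i=2(-1)^{i-\lfloor n/2\rfloor}$, halved at $i=0$ and $i=n$. Since $\sum_{i=0}^{2n-1}(-1)^i\cos(ij\pi/n)=0$ for $0\le j<n$,
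$$\sum_i\gamma_iv_i^j=0,\qquad j=0,\dots,m.$$
Add $K-2m-3$ further nodes $v_i=10i$, for $i>n$, with $\gamma_i=0$.

Among the inner Chebyshev nodes, only $i=n/2$ can be equidistant from its two neighbors, and it has $\gamma_i>0$. So every node of negative weight has a unique nearest node, and that node has positive weight.

Now let $v_1,\dots,v_m$ vary, and put $\zeta_j=\sum_i\gamma_iv_i^j$ for $1\le j\le m$. The Jacobian $(j\gamma_iv_i^{j-1})$ is a rescaled Vandermonde matrix. So $\zeta\in[-\zeta_0,\zeta_0]^m$ parametrizes these nodes continuously for small $\zeta_0$. We take $\zeta_0$ small enough that the nodes stay distinct and the nearest-node property is preserved.

At each *site* $y=Rv_i$, place the following points.

| $\gamma_i$ | true means | estimates |
|---|---|---|
| $2$ | $y-\Delta,\ y,\ y+\Delta$ | one at $y+u$ |
| $1$ | $y-\Delta,\ y+\Delta$ | one at $y+u$ |
| $0$ | $y$ | one at $y+u$ |
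| $-p$, with $p\in\{1,2\}$ | $y$ | $p$ at $b_-=y+u-\sigma s$, one at $b_+=y+u+\sigma ps$ |

Here $\sigma=\pm1$ points toward the nearest other site. Each site has its own $u\in[-R^{-2},R^{-2}]$, and each pile (last row) has its own $s\in[0,R^{-1}]$. Together with $\zeta$, these parameters range over a box.

There are $K$ true means and $K$ estimates, and the true means are $\Delta$-separated for large $R$. Uniformly on the box,
$$R^{-j}\Big(\sum_ka_k^j-\sum_kb_k^j\Big)=\zeta_j+O(1/R),\qquad j=1,\dots,m. \tag{12}$$

For the estimate $b_k$ at a site with $\gamma_i\ge0$, the function $w_k$ is $1-O(e^{-cR^2})$ within $cR$ of that site and $O(e^{-cR^2})$ within $cR$ of the others. Hence
$$D'(b_k)=-(1+\gamma_i)u+O(e^{-cR^2}),\qquad D''(b_k)=\sum_{a_j\text{ at the site}}(a_j-y)^2+o(1). \tag{13}$$

Piles need more care, because splitting a pile has no second-order effect on $L$ in the limit. The next lemma isolates the exponentially small term that determines the split. We write $\Theta(x)$ for a positive quantity between $cx$ and $Cx$.

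**Lemma 5.** Consider a pile with $\sigma=1$, and let $\tau=|u|+s$. At each point of the box there is $h\in(0,e^{-cR^2})$ such that, uniformly on the box and for $\theta\in[b_-,b_+]$,
$$\begin{aligned}(p+1)D'(\theta)&=-u+O(\tau^3)+\Theta(Rh),\\(p+1)D''(\theta)&=u^2-ps^2+O(\tau^3)+\Theta(R^2h),\\ D'''(\theta)&=O(\tau^3)+\Theta(R^3h).\end{aligned}$$
The case $\sigma=-1$ follows by reflection.

**Proof.** Translate the site to $0$. The nearest other site is at some $G=\Theta(R)$. For a fixed $\varepsilon\in(0,1/4)$, all remaining sites are at least $(1+2\varepsilon)G$ from $0$.

Write $P=P_0+P_1$, where $P_0$ comes from the pile, and write $P^*=\phi+P_1^*$. The identity
$$\frac{P^*}{P}=\frac{\phi}{P_0}-\frac{\phi}{P_0}\frac{P_1}{P}+\frac{P_1^*}{P}$$
splits $D$ as $D_0-D_1+D_2$. Taking $j$ derivatives in $\theta$ multiplies each integrand by $\mathrm{He}_j(x-\theta)$. We use two comparisons. For all $x$ we have $\phi(x-\theta)\le CP_0(x)$. For $|x|=O(R)$, the functions $\phi(x)$, $\phi(x-\theta)$ and $P_0(x)$ agree up to constant factors.

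*The term $D_0$.* The estimates in the pile have mean $u$ and variance $ps^2$. Taylor expansion gives
$$(p+1)\frac{\phi(x)}{P_0(x)}=1-ux+\frac{u^2}{2}(x^2+1)-\frac{ps^2}{2}(x^2-1)+O(\tau^3e^{C|x|}).$$
Since $\theta=O(\tau)$, integration produces all the terms of the lemma that do not involve $h$.

*The term $D_1$.* Its integrand is at most $C\phi P_1/P$. For $|x|\le G/2$ this is at most $CP_1\le Ce^{-G^2/8}$, and elsewhere it is at most $C\phi$. So the first three derivatives of $D_1$ are $O(R^4e^{-G^2/8})$.

*The term $D_2$.* Let $\mu(x)=\phi(x-\theta)P_1^*(x)/P(x)$. Every true mean is within $\Delta+1$ of an estimate, so
$$P^*(x)/P(x)\le K\exp\big((\Delta+1)\min_k|x-b_k|\big).$$
We therefore have two bounds:
$$\mu\le CP_1^*,\qquad\mu(x)\le C\phi(x)e^{C|x|}.$$
Let $W=[G/4,(1/2+\varepsilon)G]$. Use the second bound for $|x|\ge(1/2+\varepsilon)G$. Use the first on $[-(1/2+\varepsilon)G,G/4]$, which is at least $(1/2+\varepsilon)G$ from every other site. Thus the complement of $W$ contributes $O(e^{-G^2/8})$ to the first three derivatives of $D_2$.

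Let $h=\int_W\mu$ at $\theta=b_-$. This integral changes by a bounded factor as $\theta$ varies, and the second bound gives $h\le e^{-cR^2}$. On $[G/2-1,G/2]$ we have $P\le C\phi(x-\theta)$. Since there is a true mean at $G-\Delta$,
$$h\ge c\,\phi(G/2+1-\Delta)\ge c\,e^{G}e^{-G^2/8}.$$
So $h$ dominates both error terms. Finally, $\mathrm{He}_j(x-\theta)=\Theta(R^j)$ on $W$. ∎

**Theorem 2.** Let $m\ge0$, $K\ge2m+3$, $\Delta\ge4$ and $d\ge1$. There is an equally weighted mixture of $K$ Gaussians in $\mathbb R^d$, with identity covariances and $\Delta$-separated means $a$, whose likelihood has a strict local maximum $b$ such that:

- the fitted and true mixtures have the same moments of every degree up to $m$;
- $L(a)-L(b)\ge\Delta^2/2$.

The degree in Theorem 1 therefore cannot be lowered for any $K\geq 3$, however large the separation.

**Proof.** First let $d=1$.

*Step 1: exact stationarity and exact moments.* We use the Poincaré–Miranda theorem [14]: a continuous map from a box in $\mathbb R^N$ to $\mathbb R^N$ has a zero if, for each $i$, its $i$-th component is positive on one of the two faces normal to the $i$-th axis and negative on the other.

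Assign a function to each parameter.

- To $\zeta_j$, assign the left side of (12). It has opposite signs at $\zeta_j=\pm\zeta_0$.
- To each $u$, assign $D'$ at that site's estimate, using $b_-$ for a pile. By (13) and Lemma 5, it has opposite signs at $u=\pm R^{-2}$.
- To each $s$, assign $\int_0^1D''(b_-+t(b_+-b_-))\,dt$. By Lemma 5, it is positive at $s=0$ and negative at $s=R^{-1}$.

For large $R$ these functions have a common zero. There (1) holds, every $s$ is positive, and $D'$ vanishes at every estimate. So $\nabla L(b)=0$.

*Step 2: curvature at a pile.* Take $\sigma=1$. The first formula of Lemma 5 gives $u=O(s^3+Rh)$. Since $D''$ vanishes somewhere in $[b_-,b_+]$, the second gives $s^2=\Theta(R^2h)$. Thus $\tau=O(s)$ and $Rs\to0$. The third now gives $D'''=\Theta(Rs^2)$ on $[b_-,b_+]$. As $D''$ is increasing there and has average zero,
$$D''(b_-)<0,\qquad D''(b_+)=O(Rs^3)=o(s^2). \tag{14}$$
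These conclusions are unchanged by reflection.

*Step 3: the Hessian.* Given $\xi\in\mathbb R^K$, let $\alpha_i$ be the sum of its coordinates at site $i$. For a pile, let $\beta_i=\xi_+(b_+-b_-)$, where $\xi_+$ is the coordinate of $b_+$. With $\chi(t)=\phi(x-t)(x-t)$, a pile contributes
$$\alpha_i\,\chi(b_-)+\beta_i\,\frac{\chi(b_+)-\chi(b_-)}{b_+-b_-}$$
to $\sum_k\xi_k\chi(b_k)$.

Fix $H$, and write $x=y+z$ with $|z|\le H$ near site $i$. Up to a uniform error $o(\|(\alpha,\beta)\|)$,
$$\sum_k\xi_kw_k\,(x-b_k)=\begin{cases}\big(\alpha_iz+\beta_i(z^2-1)\big)/(p+1)&\text{at a pile},\\ \alpha_iz&\text{at any other site}.\end{cases}$$
Keep only these windows in the integral in (3). As $R\to\infty$ and then $H\to\infty$, their contributions approach, respectively,
$$\frac{\alpha_i^2+2\beta_i^2}{(p+1)^2}\qquad\text{and}\qquad\alpha_i^2\sum_{a_j\text{ at the site}}\big(1+(a_j-y)^2\big).$$
By (14), $D''(b_+)\xi_+^2=o(\beta_i^2)$. Using also (13), we may fix a large $H$ so that, for all large $R$,
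$$\xi^\top\nabla^2L\,\xi\le-\frac1{10}\|(\alpha,\beta)\|^2+\sum_{\text{piles}}D''(b_-)\sum_{k:\,b_k=b_-}\xi_k^2 .$$
This is negative for every $\xi\ne0$, so $b$ is a strict local maximum.

*Step 4: the likelihood gap.* Let $N\ge1$ be the number of sites with $\gamma_i>0$. There are at most $2N$ piles. We have $L(a)\ge K\int\phi\log\phi$, while dominated convergence gives
$$L(b)\le K\int\phi\log\phi-N\Delta^2+2N\log3+o(1).$$
Since $\Delta\ge4$, the gap is at least $\Delta^2/2$.

*Step 5: higher dimensions.* Place $a$ and $b$ on the first axis. All mixed moments of degree at most $m$ then agree. Given the first coordinate, the other coordinates of the data are standard normal. By Gibbs' inequality, projecting any list of estimates onto the first axis strictly increases the likelihood, unless they already lie on it. So $b$ remains a strict local maximum. ∎

Exact moment matching requires tuned true means. The failure of moment penalties does not.

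**Corollary 1.** Let $d=1$, $K\ge2m+3$ and $\Delta\ge4$. There is a nonempty open set of $\Delta$-separated $a$ with the following property. For every continuous penalty $\Psi\ge0$ that vanishes whenever (1) holds, $L-\Psi$ has at least $2^{\lfloor K/(2m+3)\rfloor}-1$ non-global local maxima, no two of which are permutations of each other.

**Proof.** Split $K$ into $N=\lfloor K/(2m+3)\rfloor$ parts, each at least $2m+3$. For each part take a pair $(a^i,b^i)$ from Theorem 2, with separation $\Delta+1$. Translate the pairs far from each other, which preserves (1) for each of them.

Choose either $a^i$ or $b^i$ in every part, and let $\hat b$ be the combined list. It satisfies (1). On a fixed small closed ball $B$ around $\hat b$, as the parts move apart, $L$ converges uniformly to the sum of their separate likelihoods. That sum has a strict local maximum at $\hat b$. So we can fix the translations so that $L(\hat b)>\max_{\partial B}L$ for all $2^N$ choices.

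The list $\hat b$ has at least $m$ distinct entries, so the Jacobian of the first $m$ power sums has full rank there. After any sufficiently small change of $a$, some $b'$ near $\hat b$ therefore satisfies (1) and still has $L(b')>\max_{\partial B}L$. Since $\Psi(b')=0$ and $\Psi\ge0$, the maximum of $L-\Psi$ over $B$ is attained in the interior.

The global maxima of $L-\Psi$ are the permutations of $a$. For a small radius, the $2^N$ balls are disjoint even up to permutation, and only one of them contains a permutation of $a$. ∎

**Remark:** For $m=1$ and $K=5$, the true means are close to $(-R,-\Delta,0,\Delta,R)$ and the persistent maximum is close to $(-R,-R,0,R,R)$. This is a spurious fixed point of the algorithm of [9] for every distribution of penalty weights.

## 5. Conclusion

We studied the spurious maxima that survive every choice of weights in a moment-penalized mixture likelihood. For equally weighted univariate Gaussian mixtures with separation at least a constant times $\sqrt{\log K}$, such points can occur with $m$ moments exactly when $K\ge2m+3$. So $\lfloor(K-1)/2\rfloor$ moments certify that a local maximum is global, and fewer do not. The construction holds in every dimension.

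The certificate is proved only for separated mixtures on the line, and we do not know whether the same number suffices without separation or in higher dimensions. It also concerns only the maxima common to all weights. Whether a stochastic EM algorithm using these moments converges globally remains open.
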